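# Deterministic Robustness Guarantees for Exact Bayesian Classification with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing deterministic robustness guarantees for Gaussian Process Classification (GPC) hold for a Gaussian approximation of the posterior. We show how to obtain them for the exact posterior. For $n$ training points, $C$ classes and prior variance at most $s^2$, we give a deterministic algorithm of cost $\exp(s^2\,\mathrm{polylog}(nCs/\epsilon))$. It approximates the exact class probabilities to within $\epsilon$ at all inputs simultaneously, and the marginal likelihood to relative error $\epsilon$. Nothing else is assumed about the kernel or the data, and the condition number of the posterior enters the exponent only through its logarithm. The result follows from a general theorem on deterministic integration of log-concave densities. For the class covered by that theorem, we prove a query lower bound that matches the exponent up to logarithmic factors.

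## 1 INTRODUCTION

A robustness guarantee states that no input in a region $T$ moves a classifier's prediction outside a given range. For GPC, Blaas et al. (2020) compute this range to any tolerance and with no probability of failure. They first replace the posterior by a Gaussian, obtained by Laplace's method or Expectation Propagation (EP), so their guarantee concerns the surrogate. The distinction matters: EP can assign a class probability near $0$ throughout a ball on which the Bayesian model assigns probability near $1$ (Proposition 1).

The obstacle to certifying the Bayesian model is already present when $T$ is a single point, since one exact prediction is a ratio of integrals in at least $n$ dimensions. Markov chain Monte Carlo estimates it in polynomial time, but can fail. Quadrature cannot fail, but its cost is exponential in $n$. We know of no published deterministic method with subexponential worst-case cost.

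In this work we give one with quasi-polynomial cost. We run the Langevin algorithm on every noise sequence in an explicit list and average the results. The main step is to show that the Langevin path responds to a small change of its noise like a polynomial of logarithmic degree, however strongly the training points interact.

The contributions are as follows:

- We give a deterministic integration algorithm for a class of log-concave densities that may be dense and badly conditioned (Theorem 1).
- We derive $\epsilon$-exact robustness guarantees and marginal likelihoods for exact logistic, probit and softmax GPC. At bounded prior variance, the cost per prediction is quasi-polynomial in both $n$ and $C$ (Theorem 2).
- We prove that the exponent in Theorem 1 is optimal up to logarithmic factors (Theorem 3).

These are complexity results. The constants are far too large for direct use.

**Related Work** Guarantees for Gaussian posteriors and their means were developed by Cardelli et al. (2019), Smith et al. (2019), Blaas et al. (2020) and Patane et al. (2022). The multiclass bounds of Blaas et al. have cost exponential in $C$. Opper et al. (2013) derive corrections to EP, without a worst-case error bound. Randomised algorithms integrate strongly log-concave densities in polynomial time (see Ge et al., 2020).

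The closest deterministic result is that of Barvinok (2026). He computes Gaussian integrals in quasi-polynomial time under conditions that limit the strength and overlap of the interacting terms. Feng et al. (2023) derandomise Markov chains for discrete systems with sparse interactions. In GPC all pairs of training points interact, and for a fixed kernel and independent inputs the largest eigenvalue of the Gram matrix grows linearly in $n$.

Our noise generator and its replacement argument are due to Kane (2011), who used them for polynomial threshold functions. Our regularity condition is an all-orders, $\ell_\infty$ form of the generalised self-concordance of Bach (2010). Centring each order of an expansion is borrowed from perturbation theory in physics. The lower bound combines the standard fooling-function method with a random polynomial argument of Kahane–Salem–Zygmund type. The new ingredient is Proposition 2.

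## 2 EXACT CLASSIFICATION WITH GAUSSIAN PROCESSES

Let $(x_i,y_i)_{i\le n}$ be a dataset with inputs in $\mathcal X\subseteq\mathbb R^d$ and labels in $\{1,\dots,C\}$. The latent function $f$ has a centred GP prior. In the binary case $f$ is scalar, $\sigma^1$ is the logistic function or the normal distribution function $\Phi$, and $\sigma^2=1-\sigma^1$. In the multiclass case $f$ has $C$ possibly correlated coordinates and $\sigma$ is the softmax. We assume that

$$\operatorname{Var}f^c(x)\le s^2\qquad\text{for all }x\in\mathcal X\text{ and all }c,$$

and call $s\ge1$ the *amplitude*. The exact class probability is $\pi^c(x)=\mathbb E[\sigma^c(f(x))\mid\text{data}]$.

It is convenient to whiten the prior. Write the latent values at the training inputs as $\Gamma^{1/2}w'$, where $\Gamma$ is their covariance and $w'$ is standard Gaussian. By Gaussian conditioning, $f(x)$ is a linear function of $w'$ and of an independent standard Gaussian $w''$ with at most $C$ coordinates. With $w=(w',w'')\in\mathbb R^D$ and $D\le(n+1)C$, we have

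$$f(x_i)=A_iw,\qquad f(x)=A(x)w.$$

Every row of these matrices has Euclidean norm at most $s$. The posterior of $w$ has density $p_U\propto e^{-U}$, where

$$U(w)=\tfrac12|w|^2+\sum_{i=1}^nV_i(A_iw),\qquad V_i=-\log\sigma^{y_i}.\tag{1}$$

The potential $U$ does not depend on $x$. We have $\pi^c(x)=\mathbb E_{p_U}\sigma^c(A(x)w)$, and the marginal likelihood is $(2\pi)^{-D/2}\int e^{-U}$.

Throughout, $G$ is a standard Gaussian vector and $\varphi$ is the standard normal density. Costs count real arithmetic operations and evaluations of the kernel, elementary functions and $\Phi$. Symmetric eigendecompositions are charged polynomial cost.

## 3 ADVERSARIAL ROBUSTNESS OF THE EXACT POSTERIOR

For a compact set $T\subseteq\mathcal X$, we seek intervals of length $\epsilon$ that are certain to contain

$$\pi^c_{\min}(T)=\min_{x\in T}\pi^c(x),\qquad \pi^c_{\max}(T)=\max_{x\in T}\pi^c(x).\tag{2}$$

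This is the problem of Blaas et al., with the exact posterior in place of its approximation. A solution of their problem need not give any information about (2), even at unit amplitude.

**Proposition 1.** *Consider probit GPC with kernel $\langle x,x'\rangle$ on the unit ball. There is $r>0$ such that, for every $\epsilon>0$, some dimension, dataset and ball $T$ of radius $r$ have the following property. Every EP fixed point gives class 1 probability at most $\epsilon$ throughout $T$, while $\pi^1_{\min}(T)\ge1-\epsilon$.*

All proofs are in the Supplementary Material.

## 4 BOUNDS FOR POSTERIOR INTEGRALS

We first isolate the property of (1) that makes deterministic integration possible.

**Definition 1.** (Regularity) *Let $S,\Lambda,M\ge1$. A seminorm is admissible if it has the form $\|h\|_*=\max_{i\le M}|\langle a_i,h\rangle|$ with all $|a_i|\le S$. A smooth potential $U$ on $\mathbb R^D$ is regular if $I\preceq\nabla^2U\preceq\Lambda I$, $|\nabla U(0)|\le\Lambda$, and, for some admissible seminorm,*

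$$\big|\nabla^{j+2}U(w)[u,v,h_1,\dots,h_j]\big|\le j!\,|u|_w|v|_w\prod_{l=1}^j\|h_l\|_*\tag{3}$$

*for all $j\ge1$ and all arguments, where $|u|_w^2=u^\top\nabla^2U(w)u$. A smooth test function $g:\mathbb R^D\to[-1,1]$ is regular if, for a possibly different admissible seminorm,*

$$\big|\nabla^jg(w)[h_1,\dots,h_j]\big|\le j!\prod_{l=1}^j\|h_l\|_*\qquad(j\ge1).$$

**Outline of Approach** Given a step size $0<\eta\le1/\Lambda$ and noise $\xi=(\xi_0,\dots,\xi_{N-1})\in\mathbb R^{ND}$, the Langevin algorithm computes

$$w_0=0,\qquad w_{t+1}=w_t-\eta\nabla U(w_t)+\sqrt{2\eta}\,\xi_t,\qquad W(\xi)=w_N.$$

We write Gaussian noise as a sum of $L$ small independent pieces. One at a time, we replace each piece by a vector that has the same low moments but few possible values. This is harmless if $g\circ W$ is close to a low-degree polynomial in that piece.

A direct Taylor expansion fails for two reasons. First, the derivatives of $U$ can be as large as $\Lambda$. We therefore measure forcing against the curvature along the path, so that $\Lambda$ cancels. Second, many small nonlinear terms can add up to a large mean. We subtract this mean at every order and absorb it into the base path by a fixed point argument. What remains is controlled by Gaussian concentration.

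**Proposition 2.** *Let $U$ and $g$ be regular, let $K\ge1$ be an integer, and put*

$$m_*=(2M+D)N,\qquad q=3K\lceil\log m_*\rceil.$$

*Suppose that $0<\lambda\le(10^4S\sqrt q)^{-1}$ and that $Z\in\mathbb R^{ND}$ has the same moments as $G$ up to degree $3K$. Then, for every $\xi\in\mathbb R^{ND}$,*

$$\big|\mathbb E\,g(W(\xi+\lambda Z))-\mathbb E\,g(W(\xi+\lambda G))\big|\le10\,SKm_*4^{-K}.$$

**Computation of Bounds** The resulting procedure is as follows.

> **Algorithm 1** Deterministic Langevin integration
>
> **Input:** a regular potential $U$, its parameters $S,\Lambda,M$, and $\epsilon\in(0,1/2)$.
>
> 1. Set $\eta=\epsilon^2/(200S^2\Lambda^2D)$ and $N=\lceil\eta^{-1}\log(8S(\Lambda+\sqrt{D+2})/\epsilon)\rceil$.
> 2. Take the least $K$ such that $10SKm_*L\,4^{-K}\le\epsilon/4$, where $L=\lceil10^8S^2q\rceil$.
> 3. Take the least prime $\mathsf p\ge16KLND/\epsilon$. Let $Q$ be the quantile function of the $2K$-point Gauss–Hermite rule for $\mathcal N(0,1)$.
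> 4. For each $L$-tuple $(P_1,\dots,P_L)$ of polynomials of degree less than $3K$ over $\mathbb F_{\mathsf p}=\{0,\dots,\mathsf p-1\}$, form $Z_l=(Q(P_l(i)/\mathsf p))_{i\le ND}$ and output $W(L^{-1/2}\sum_lZ_l)$.

**Theorem 1.** *Let $U$ be regular, let $\epsilon\in(0,1/2)$, and put $\ell=\log(DM\Lambda S/\epsilon)$.*

*(a) Algorithm 1 uses $\exp(O(S^2\ell^4))$ operations and gradient evaluations. Its output multiset $\mathcal W$ satisfies, for every regular test function $g$,*

$$\Big|\frac1{|\mathcal W|}\sum_{w\in\mathcal W}g(w)-\mathbb E_{p_U}g\Big|\le\epsilon.$$

*(b) Given also $U(0)$, one can deterministically compute $\log\int e^{-U}$ to within $\epsilon$ at cost $\exp(O(S^2\ell^4))$.*

## 5 BINARY AND MULTICLASS CLASSIFICATION

For GPC, the parameter $S$ is governed by the amplitude, while $\Lambda$ grows with the size of the dataset.

**Proposition 3.** *The potential (1) and all test functions $w\mapsto\sigma^c(A(x)w)$ are regular with $M=nC$ and $\Lambda=1+2ns^2$. One can take $S=33s$ for the logistic and softmax likelihoods, and $S=O(s\log(2ns))$ for the probit likelihood.*

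To pass from points to regions, let $\varrho(x,x')$ be the largest prior standard deviation of a coordinate of $f(x)-f(x')$. We assume that $\varrho$ is continuous.

**Proposition 4.** *With $H=1+2ns^2+\sqrt{(n+2)C+2}$, we have $|\pi^c(x)-\pi^c(x')|\le H\varrho(x,x')$.*

**Branch and Bound** Run Algorithm 1 once with tolerance $\epsilon/4$, and let $\hat\pi^c(x)$ be the average of $\sigma^c(A(x)w)$ over $w\in\mathcal W$. If a region $R$ lies within $\varrho$-distance $r_R$ of a point $x_R\in R$, then

$$\hat\pi^c(x_R)-\epsilon/4-Hr_R\ \le\ \pi^c_{\min}(R)\ \le\ \hat\pi^c(x_R)+\epsilon/4,\tag{4}$$

and symmetrically for the maximum. These bounds can be used in the branch and bound algorithm of Blaas et al. They are valid at every iteration, and no region with $r_R\le\epsilon/(2H)$ needs to be split.

**Theorem 2.** *Consider a GPC model of amplitude $s$ and let $\epsilon\in(0,1/2)$. Put*

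$$\mathsf E=\exp\big(\kappa s^2\log^{\nu}(nCs/\epsilon)\big),$$

*where $\kappa$ is an absolute constant, $\nu=4$ for the logistic and softmax likelihoods, and $\nu=6$ for the probit likelihood. Deterministic algorithms compute:*

*(a) at cost $\mathsf E$, predictors $\hat\pi^c$, each evaluable at cost $\mathsf E$, such that $|\hat\pi^c(x)-\pi^c(x)|\le\epsilon$ for all $x\in\mathcal X$ and all $c$;*

*(b) at cost $\mathsf E$, the marginal likelihood to within a factor $e^{\pm\epsilon}$;*

*(c) at cost $|T'|\,\mathsf E$, intervals of length $\epsilon$ containing the exact extrema (2), given an $\epsilon/(2H)$-net $T'\subseteq T$ for $\varrho$.*

For a squared exponential kernel of lengthscale $l$ and a box with $d'$ free coordinates and sides at most $\Delta$, a grid gives $|T'|\le(1+Hs\sqrt{d'}\Delta/(l\epsilon))^{d'}$. The cost thus remains exponential in $d'$, as it is for Blaas et al. It is no longer exponential in $C$.

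The probit argument also applies to Gaussian probabilities of boxes, which underlie their multiclass bounds.

**Corollary 1.** *Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is an $n\times n$ correlation matrix with $\Sigma\succeq\gamma I$ and $\gamma>0$. Let $B$ be a product of nondegenerate intervals whose finite endpoints have modulus at most $R\ge1$. Then $\mathbb P(X\in B)$ can be computed deterministically to within a factor $e^{\pm\epsilon}$ at cost $\exp(O(\gamma^{-1}\log^6(nR/(\gamma\epsilon))))$.*

No bound on the largest eigenvalue of $\Sigma$ is needed, and the probability may be exponentially small.

## 6 COMPUTATIONAL COMPLEXITY

The cost in Theorem 1 is superpolynomial, and it is exponential in $S^2$. Neither feature can be removed for the class of Definition 1.

**Theorem 3.** *There is an absolute constant $\kappa_0>0$ such that the following holds for all large $D$ and all $9\le S\le D^{1/5}$. Suppose a deterministic algorithm adaptively queries values and gradients of $U$. Suppose it approximates $\log\int e^{-U}$ to within $D^{-3}$ for every potential that is regular with $\Lambda=3$ and $\|h\|_*=S\|h\|_\infty$. Then its worst-case number of queries is at least $\exp(\kappa_0S^2\log^2D)$.*

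For these parameters, Theorem 1 gives $\exp(O(S^2\log^4D))$. Up to logarithmic factors in the exponent, the price of determinism is therefore set by $S$ alone. The lower bound does not apply to algorithms that exploit the explicit form (1).

## 7 CONCLUSION

At bounded amplitude, exact Bayesian GPC can be evaluated deterministically in quasi-polynomial time, for every kernel and dataset. Deterministic robustness guarantees can therefore be given for the Bayesian model itself. Two questions remain open here. One is whether the form (1) allows polynomial time. The other is whether it allows quasi-polynomial time at unbounded amplitude, which would include noise-free classification.

# Supplementary Material

Section A proves the integration results and Section B applies them to classification. Section C proves the lower bound, and Section D gives the EP example.

We use the following form of Cauchy's estimate. If $F$ is holomorphic and bounded by $B$ on the complex polydisc $\|h\|_\infty\le r$, then

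$$|\nabla^jF(0)[h_1,\dots,h_j]|\le B\,j!\,(e/r)^j\prod_l\|h_l\|_\infty.\tag{5}$$

To see this, apply Cauchy's formula to $F(\sum_l\zeta_lh_l)$ on the circles $|\zeta_l|=r/(j\|h_l\|_\infty)$, and use $j^j\le e^jj!$.

## A PROOFS FOR POSTERIOR INTEGRALS

### A.1 Proof of Proposition 2

Merge the lists of vectors defining the seminorms of $U$ and $g$, and add the coordinate vectors. This gives a norm $\|\cdot\|_*$, defined by at most $2M+D$ vectors of length at most $S$. Both regularity conditions hold for it, and $|h|\le\sqrt D\|h\|_*$.

A *path* is a sequence $u=(u_0,\dots,u_N)$ in $\mathbb R^D$ with $u_0=0$. Put $\|u\|_*=\max_t\|u_t\|_*$. This is the largest modulus of at most $m_*$ linear functionals. Define

$$\mathcal F(u)_t=u_{t+1}-u_t+\eta\nabla U(u_t),\qquad0\le t<N.$$

Solving forwards in time shows that $\mathcal F$ is a homeomorphism onto $\mathbb R^{ND}$, and $W(\xi)=\mathcal F^{-1}(\sqrt{2\eta}\,\xi)_N$. Since $w\mapsto w-\eta\nabla U(w)$ is 1-Lipschitz,

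$$|u_N-u'_N|\le\sum_t|\mathcal F(u)_t-\mathcal F(u')_t|.\tag{6}$$

**Step 1: the linearised equation.** Fix any path $b$ and let $P_t=\eta\nabla^2U(b_t)$, so that $\eta I\preceq P_t\preceq I$. The derivative of $\mathcal F$ at $b$ is the invertible map $(\mathcal Lu)_t=u_{t+1}-(I-P_t)u_t$. Define

$$\|r\|_-^2=\sum_{t<N}r_t^\top P_t^{-1}r_t,\qquad\|u\|_+^2=\max\Big\{\max_t|u_t|^2,\ \sum_{t<N}u_t^\top P_tu_t\Big\}.$$

For scalars and $0<p\le1$, convexity gives $((1-p)a+r)^2\le(1-p)a^2+r^2/p$. Applying this in an eigenbasis of $P_t$, with $r=\mathcal Lu$, gives

$$|u_{t+1}|^2+u_t^\top P_tu_t\le|u_t|^2+r_t^\top P_t^{-1}r_t.$$

Summing over initial segments of time, we obtain

$$\|\mathcal L^{-1}r\|_+\le\|r\|_-.\tag{7}$$

For $j\ge2$, define the symmetric multilinear map

$$B_j(u^1,\dots,u^j)_t=\frac{\eta}{j!}\nabla^{j+1}U(b_t)[u^1_t,\dots,u^j_t,\,\cdot\,].$$

By (3), for every $v\in\mathbb R^D$,

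$$|\langle B_j(u^1,\dots,u^j)_t,v\rangle|\le\frac1j\,|P_t^{1/2}u^1_t|\,|P_t^{1/2}v|\prod_{l\ge2}\|u^l\|_*.$$

Consequently,

$$\|B_j(u^1,\dots,u^j)\|_-\le\frac1j\|u^1\|_+\prod_{l\ge2}\|u^l\|_*,\tag{8}$$

$$|B_j(u^1,\dots,u^j)_t|\le\sqrt D\prod_{l\ge1}\|u^l\|_*.\tag{9}$$

The bound (9) holds at every base path, so it also controls Taylor remainders. Hence

$$\mathcal F(b+u)=\mathcal F(b)+\mathcal Lu+\sum_{j\ge2}B_j(u,\dots,u)\qquad\text{if }\|u\|_*<1.\tag{10}$$

**Step 2: a centred expansion.** For $z\in\mathbb R^{ND}$, set $u^{(1)}(z)=\lambda\sqrt{2\eta}\,\mathcal L^{-1}z$. For $2\le k\le K$, set

$$R_k=\sum_{j=2}^k\ \sum_{k_1+\dots+k_j=k}B_j(u^{(k_1)},\dots,u^{(k_j)}),\qquad u^{(k)}=-\mathcal L^{-1}\big(R_k-\mathbb ER_k(G)\big),$$

where all $k_l\ge1$. Each $u^{(k)}$ is a polynomial in $z$ of degree at most $k$, with Gaussian mean zero. We claim that

$$\alpha_k:=\big\|\,\|u^{(k)}(G)\|_*\big\|_{L^{q/k}}\le128^{-k}\qquad(k\le K).\tag{11}$$

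Writing $\partial_y$ for the derivative in $z$ along $y$, put

$$J_k(z)=\sup_{|y|=1}\|\partial_yu^{(k)}(z)\|_+,\qquad\beta_k=6S\sqrt q\,\|J_k(G)\|_{L^{q/k}}.$$

For a real polynomial $F$ and $p\ge2$, the Gaussian inequality of Pisier (1986, Theorem 2.2) gives

$$\|F(G)-\mathbb EF(G)\|_{L^p}\le2\sqrt p\,\big\||\nabla F(G)|\big\|_{L^p}.$$

Apply it with $p=q/k$ to each functional $\langle a,u^{(k)}_t\rangle$ in the definition of $\|u^{(k)}\|_*$. Each is centred and has gradient of length at most $SJ_k$. Taking their maximum costs a factor $m_*^{1/p}\le e$. Thus $\alpha_k\le\beta_k$.

Since $P_t\succeq\eta I$, (7) gives $J_1\le\sqrt2\lambda$, so $\beta_1\le2^{-10}$. For $k\ge2$, differentiate $R_k$ and apply (7) and (8):

$$J_k\le\sum_{j=2}^k\ \sum_{k_1+\dots+k_j=k}\frac1j\sum_{l=1}^jJ_{k_l}\prod_{l'\ne l}\|u^{(k_{l'})}\|_*.$$

Hölder's inequality with exponents $q/k_l$ now yields

$$\beta_k\le\sum_{j=2}^k\ \sum_{k_1+\dots+k_j=k}\beta_{k_1}\cdots\beta_{k_j}.$$

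Let $\Sigma_k=\sum_{i\le k}128^i\beta_i$. Then $\Sigma_1\le1/8$. If $\Sigma_{k-1}\le1/4$, then

$$\Sigma_k\le\tfrac18+\sum_{j\ge2}\Sigma_{k-1}^j\le\tfrac18+\tfrac1{12}<\tfrac14.$$

This proves (11), uniformly in $b$.

**Step 3: choice of the base path.** Let $\Theta(b)=\sum_{k=2}^K\mathbb ER_k(G)$. This depends continuously on $b$, because the coefficients of the polynomials do. An integer $k$ has fewer than $2^k$ compositions, so (9), (11) and Hölder's inequality give $|\Theta(b)_t|\le\sqrt D$ for all $b$ and $t$.

By Brouwer's theorem, the bounded continuous map

$$r\mapsto\Theta\big(\mathcal F^{-1}(\sqrt{2\eta}\,\xi-r)\big)$$

has a fixed point. We may therefore fix $b$ such that

$$\mathcal F(b)+\Theta(b)=\sqrt{2\eta}\,\xi.\tag{12}$$

This path does not depend on $z$, and it is used only in the analysis.

**Step 4: polynomial approximation.** Call $z$ *good* if $\|u^{(k)}(z)\|_*\le8^{-k}$ for all $k\le K$. For good $z$, the path $u=\sum_{k\le K}u^{(k)}(z)$ has $\|u\|_*\le1/7$. By construction,

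$$\mathcal Lu+\sum_{k=2}^KR_k(z)=\lambda\sqrt{2\eta}\,z+\Theta(b).$$

Expanding (10) by multilinearity and using (12), we obtain

$$\mathcal F(b+u)=\sqrt{2\eta}\,(\xi+\lambda z)+\mathcal E,$$

where $\mathcal E$ collects the terms with $k_1+\dots+k_j>K$. By (9),

$$|\mathcal E_t|\le\sqrt D\sum_{k>K}2^k8^{-k}\le\sqrt D\,4^{-K}.$$

Hence (6) gives $|W(\xi+\lambda z)-b_N-u_N|\le N\sqrt D\,4^{-K}$.

Define a polynomial of degree at most $K$ by

$$F(z)=g(b_N)+\sum_{j\ge1}\ \sum_{k_1+\dots+k_j\le K}\frac1{j!}\nabla^jg(b_N)\big[u_N^{(k_1)},\dots,u_N^{(k_j)}\big].$$

For good $z$, the same count of omitted terms gives $|g(b_N+u_N)-F(z)|\le4^{-K}$. Since $g$ is $S$-Lipschitz,

$$|g(W(\xi+\lambda z))-F(z)|\le2SN\sqrt D\,4^{-K}\qquad\text{for good }z.\tag{13}$$

Also, (11) and Hölder's inequality give $\|F(G)\|_{L^2}\le1+\sum_{k\ge1}2^k128^{-k}\le2$. Moment matching gives the same bound for $F(Z)$.

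**Step 5: the remaining values of $z$.** For each $k\le K$, choose an even integer $p$ with $K\le kp\le3K$. Then $p\le q/k$. The $p$-th power of each functional $\langle a,u_t^{(k)}\rangle$ has degree at most $3K$. Moment matching, (11) and Markov's inequality therefore give

$$\mathbb P\big(|\langle a,u_t^{(k)}(Z)\rangle|>8^{-k}\big)\le16^{-kp}\le16^{-K}.$$

So $Z$ fails to be good with probability at most $Km_*16^{-K}$. By (13) and Cauchy–Schwarz,

$$\mathbb E\,|g(W(\xi+\lambda Z))-F(Z)|\le\big(2SN\sqrt D+3\sqrt{Km_*}\big)4^{-K}\le5SKm_*4^{-K}.$$

The same holds with $G$ in place of $Z$, and $\mathbb EF(Z)=\mathbb EF(G)$. ∎

### A.2 Proof of Theorem 1

Under $p_U$, integration by parts gives $\mathbb E[|w|^2\langle w,\nabla U(w)\rangle]=(D+2)\mathbb E|w|^2$. Strong convexity gives $\langle w,\nabla U(w)\rangle\ge|w|^2-\Lambda|w|$. So $a=(\mathbb E|w|^4)^{1/4}$ satisfies $a^4\le\Lambda a^3+(D+2)a^2$, and

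$$(\mathbb E_{p_U}|w|^4)^{1/4}\le\Lambda+\sqrt{D+2}.\tag{14}$$

**(a)** Theorem 1 of Dalalyan and Karagulyan (2019) states that, if $I\preceq\nabla^2U\preceq\Lambda I$ and $\eta\le2/(1+\Lambda)$, then the 2-Wasserstein distance satisfies

$$\mathsf W_2(\mathrm{law}\,W(G),p_U)\le(1-\eta)^N\,\mathsf W_2(\delta_0,p_U)+1.65\,\Lambda\sqrt{\eta D}.$$

By (14) and line 1 of the algorithm, this is at most $\epsilon/(4S)$. Thus $|\mathbb Eg(W(G))-\mathbb E_{p_U}g|\le\epsilon/4$.

Now choose $P_1,\dots,P_L$ independently and uniformly. For each $l$, the values $P_l(i)$ are uniform and $3K$-wise independent. For the analysis, add to every $P_l(i)/\mathsf p$ an independent uniform variable on $[0,1/\mathsf p)$, and call the resulting vectors $Z'_l$.

The Gauss–Hermite rule is exact up to degree $4K-1$, so each $Z'_l$ has Gaussian moments up to degree $3K$. Since $Q$ has fewer than $2K$ jumps, the modification changes some coordinate with probability at most $2KLND/\mathsf p\le\epsilon/8$. It changes the expectation of $g$ by at most $\epsilon/4$.

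Replace $Z'_1,\dots,Z'_L$ one at a time by independent Gaussians. At each step, condition on the other summands and apply Proposition 2 with $\lambda=L^{-1/2}$. By line 2, the total change is at most $\epsilon/4$. The final noise is standard Gaussian, so the overall error is at most $3\epsilon/4$. By (6), this leaves room for a rounding error of $\epsilon/(4SN)$ in each Langevin step.

Finally, $\log N$, $\log m_*$, $K$ and $\log\mathsf p$ are $O(\ell)$, and $L=O(S^2\ell^2)$. There are $\mathsf p^{3KL}=\exp(O(S^2\ell^4))$ runs, each of cost $e^{O(\ell)}$.

**(b)** For $t\ge1$, the potential $U_t=U+(t-1)|w|^2/2$ is regular with $\Lambda+t$ in place of $\Lambda$. Put $I(t)=\log\int e^{-U_t}$ and $m(t)=\mathbb E_{p_{U_t}}|w|^2$. Then $I'=-m/2$ and $m'=-\operatorname{Var}(|w|^2)/2\le0$.

The function $U-|w|^2/2$ is convex with Hessian at most $\Lambda I$. Its tangent plane at $0$ gives an upper bound on $I(t)$, and Jensen's inequality gives a lower bound:

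$$-\frac{\Lambda D}{2t}\le I(t)-\frac D2\log\frac{2\pi}t+U(0)\le\frac{\Lambda^2}{2t}.$$

So $I(t_1)$ is known to within $\epsilon/4$ at $t_1=2(\Lambda D+\Lambda^2)/\epsilon$. It remains to compute $\frac12\int_1^{t_1}m(t)\,dt$.

By monotonicity and (14), a Riemann sum with $e^{O(\ell)}$ nodes has error at most $\epsilon/4$. At each node it suffices to find $m(t)$ to within $\epsilon/t_1$. Use

$$|y^2-2\theta^{-2}(1-\cos\theta y)|\le\theta^2y^4/12.$$

By (14), it is enough to compute the $D$ expectations of $\cos(\theta w_i)$, with both $\theta\le1$ and the accuracy of size $e^{-O(\ell)}$. These are regular test functions, so part (a) applies, with $\ell$ increased by a constant factor. ∎

## B PROOFS FOR CLASSIFICATION

### B.1 Proof of Proposition 3

In all three models, $0\le\nabla^2V_i[u,u]\le\|u\|_\infty^2$ and $\|\nabla V_i(0)\|_1\le2$. This gives the stated $\Lambda$. The Hessian bound follows from (15) for the softmax and from Lemma 1 for the probit.

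**Softmax and logistic.** The logistic likelihood is the softmax of $(f,0)$, so we treat the softmax. For real $y$ and complex $h$ with $\|h\|_\infty\le1/4$,

$$\operatorname{Re}\sum_c\sigma^c(y)e^{h_c}\ge e^{-1/4}\cos(1/4).$$

Hence $|\sigma^c(y+h)|\le\sqrt3\,\sigma^c(y)$. The Hessian is

$$\nabla^2V_i[u,v]=\tfrac12\sum_{c,c'}\sigma^c\sigma^{c'}(u_c-u_{c'})(v_c-v_{c'}).\tag{15}$$

By Cauchy–Schwarz, its modulus at $y+h$ is at most $3(\nabla^2V_i(y)[u,u]\,\nabla^2V_i(y)[v,v])^{1/2}$. Apply (5) and use $3(4e)^j\le33^j$. Summing over $i$ and applying Cauchy–Schwarz again proves (3), with $\|h\|_*=33\max_i\|A_ih\|_\infty$. Applying (5) to $\sigma^c$ proves regularity of the test functions.

**Probit.** We prove a more general estimate.

**Lemma 1.** *Let $\psi:\mathbb R\to[0,\infty)$ be log-concave and not almost everywhere zero, and let $V(y)=-\log\mathbb E\psi(y+G)$. Then $0\le V''\le1$. For $0<\tau\le e^{-2}$ and $j\ge1$,*

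$$|V^{(j+2)}(y)|\le j!\,\big(2\cdot10^6\log(1/\tau)\big)^j\,(V''(y)+\tau).$$

*Proof.* Fix $y$ and let $X$ have density proportional to $\psi(y+t)\varphi(t)$. Then

$$V(y+h)=V(y)+h^2/2-\log\mathbb Ee^{hX},\qquad v:=V''(y)=1-\operatorname{Var}X.$$

By the contraction theorem of Caffarelli (2000), $X$ is a nondecreasing 1-Lipschitz function of a standard Gaussian. Thus $X=\text{const}+G-R(G)$, with $R(0)=0$ and $0\le R'\le1$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}X\le\mathbb E(1-R'(G))^2\le1-\mathbb ER'(G).$$

So $0\le\mathbb ER'(G)\le v\le1$.

Put $p=\log(1/\tau)$, $r=1/(100\sqrt p)$ and $F(h)=e^{-h^2/2}\,\mathbb Ee^{h(G-R(G))}$. For complex $|h|\le r$,

$$|F(h)-1|\le re^{r^2/2}\,\mathbb E\big[|R(G)|e^{r|G|}\big]\le4re^{r^2/2}\,\mathbb E\big[R'(G)e^{r|G|}\big].$$

The second step uses Fubini's theorem and the bound $\int_t^\infty e^{ru}\varphi(u)\,du\le4e^{rt}\varphi(t)$ for $t\ge0$.

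By Hölder's inequality, the last expectation is at most $v^{1-1/p}2^{1/p}e^{pr^2/2}$. Also $v^{1-1/p}\le e(v+\tau)$. Therefore $|F(h)-1|\le16r(v+\tau)<1/2$, and $|\log F(h)|\le32r(v+\tau)$.

Since $V(y+h)+\log F(h)$ is affine in $h$, Cauchy's estimate gives

$$|V^{(j+2)}(y)|\le32\,(j+2)!\,r^{-j-1}(v+\tau)\le j!\,(192r^{-2})^j(v+\tau).\qquad∎$$

For the probit likelihood, $\psi$ is the indicator of a half-line. Take $\tau=1/(e^2ns^2)$. Then

$$\sum_i\big(V_i''(A_iw)+\tau\big)(A_iu)^2\le|u|_w^2.$$

Lemma 1 and Cauchy–Schwarz give (3) with $S=O(s\log(2ns))$. Finally, $|\Phi|\le2$ on the strip $|\operatorname{Im}y|\le1$, so $|\Phi^{(j)}|\le2\,j!$ on the real line. The test functions are therefore regular. ∎

### B.2 Proof of Proposition 4

Whiten the training values, $f(x)$ and $f(x')$ together, using at most $(n+2)C$ coordinates. Each coordinate of $f(x)-f(x')$ is $\langle a,w\rangle$ with $|a|\le\varrho(x,x')$. Each $\sigma^c$ is 1-Lipschitz for $\|\cdot\|_\infty$. Hence $|\pi^c(x)-\pi^c(x')|\le\varrho(x,x')\,\mathbb E_{p_U}|w|$, and (14) applies. ∎

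### B.3 Proofs of Theorem 2 and Corollary 1

Parts (a) and (b) follow from Theorem 1 and Proposition 3, since $\ell=O(\log(nCs/\epsilon))$. For (c), use tolerance $\epsilon/4$ in (a) and let $m=\min_{x\in T'}\hat\pi^c(x)$. Proposition 4 gives

$$m-3\epsilon/4\le\pi^c_{\min}(T)\le m+\epsilon/4.$$

The maximum is treated in the same way.

For the corollary, write $X/\sqrt\gamma=Y+G$, with $Y\sim\mathcal N(0,\Sigma/\gamma-I)$ independent of $G$. Then $\mathbb P(X\in B)=\mathbb E\exp(-\sum_iV_i(Y_i))$, where $V_i$ is as in Lemma 1 and $\psi$ is the indicator of the $i$-th rescaled interval. The amplitude is at most $\gamma^{-1/2}$.

The number $|V_i'(0)|$ is the modulus of a truncated normal mean, so it is at most $1+R/\sqrt\gamma$. Thus $\Lambda$ is polynomial in $n$, $R$ and $1/\gamma$. The probit argument proves regularity, and Theorem 1(b) applies. ∎

## C PROOF OF THE LOWER BOUND

Put $\rho=9/S\le1$, $r=2\rho$ and $k=\lfloor\kappa_1S^2\log D\rfloor$. Choose the absolute constant $\kappa_1$ so that $\exp(32\pi^2kr^2)\le D$. For large $D$ we have $1\le k\le\sqrt D$.

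Take $k$ disjoint blocks of $\lfloor D/k\rfloor$ coordinates. Let $\Omega\subset\{0,\pm1\}^D$ consist of the vectors with exactly one nonzero entry in each block and none elsewhere. Then $|\Omega|\ge(D/k)^k\ge D^{k/2}$.

Let $\mathcal H\subset L^2([0,1]^D)$ be the space of real trigonometric polynomials with frequencies in $\Omega$. It has dimension $|\Omega|$. For any orthonormal basis $(e_i)$ of $\mathcal H$ and complex $\theta$ with $\|\operatorname{Im}\theta\|_\infty\le2r$,

$$\sum_i|e_i(\theta)|^2=\sum_{\omega\in\Omega}e^{-4\pi\langle\omega,\operatorname{Im}\theta\rangle}\le|\Omega|\cosh(8\pi r)^k\le|\Omega|D.\tag{16}$$

Run the algorithm on $U_0(w)=|w|^2$, and suppose it makes at most $|\Omega|/2$ queries. Put $\theta(w)=(\Phi(\sqrt2w_i))_{i\le D}$, which is uniform on $[0,1]^D$ under $p_{U_0}$. The functions in $\mathcal H$ that vanish at $\theta(w)$ for every queried $w$ form a subspace $\mathcal H_0$ of dimension at least $|\Omega|/2$.

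Let $F$ be $|\Omega|^{-1/2}$ times a standard Gaussian element of $\mathcal H_0$, and let

$$B=\sup\{|F(\theta)|:\|\operatorname{Im}\theta\|_\infty\le r\}.$$

Then $\mathbb E\|F\|_2^2\ge1/2$. By (16), $\mathbb E|F(\theta)|^p\le(pD)^{p/2}$ whenever $p\ge2$ and $\|\operatorname{Im}\theta\|_\infty\le2r$.

By periodicity, the supremum defining $B$ can be restricted to real parts in $[0,1]^D$. Polydiscs of radius $r$ about these points lie in $([-2,3]+i[-2r,2r])^D$. The sub-mean value inequality for $|F|^p$ gives

$$\mathbb EB^p\le\Big(\frac{20r}{\pi r^2}\Big)^D(pD)^{p/2}\le S^D(pD)^{p/2}.$$

Taking $p=D\log S$ yields $\mathbb EB^2\le e^2D^2\log S$. After rescaling, some $F\in\mathcal H_0$ therefore satisfies

$$B=1,\qquad\|F\|_2^2\ge(2e^2D^2\log S)^{-1}.$$

Set $U_1(w)=U_0(w)+\delta F(\theta(w))^2$, with $\delta=\rho^2/(2e^2)$. If $\|\operatorname{Im}w\|_\infty\le\rho$, then $\|\operatorname{Im}\theta(w)\|_\infty\le e\rho/\sqrt\pi\le r$. So $|U_1-U_0|\le\delta$ on that strip. Using (5) and $(j+2)(j+1)\le2\cdot3^j$, we find that for real $w$ and all $j\ge0$,

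$$|\nabla^{j+2}(U_1-U_0)[u,v,h_1,\dots,h_j]|\le j!\,(3e/\rho)^j\,|u||v|\prod_l\|h_l\|_\infty.$$

The case $j=0$ gives $I\preceq\nabla^2U_1\preceq3I$. The other cases give (3), since $3e/\rho\le S$. Also $|\nabla U_1(0)|\le1$ by (5). Hence $U_1$ is regular.

The two potentials have the same values and gradients at all queried points, so the algorithm returns the same answer for both. However, $e^{-a}\le1-a/2$ on $[0,1]$, and so for large $D$,

$$\log\int e^{-U_0}-\log\int e^{-U_1}=-\log\int_{[0,1]^D}e^{-\delta F^2}\ge\frac\delta2\|F\|_2^2>2D^{-3}.$$

This is a contradiction. The algorithm must make more than $D^{k/2}/2$ queries, which proves Theorem 3. ∎

## D PROOF OF PROPOSITION 1

We find a one-dimensional problem on which EP has a small bias, and then add up many independent copies of it.

**A biased component.** Let $w\sim\mathcal N(0,1)$ have two observations, each with likelihood $\Phi(aw)$, where $a>0$ is small. Write $\chi=\log\Phi$. Direct differentiation gives

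$$c_3:=\chi'''(0)=\sqrt{2/\pi}\,(4/\pi-1)>0,\qquad c_4:=\chi^{(4)}(0)=(4/\pi)(2-6/\pi)>0.$$

An EP fixed point is a Gaussian $q=\mathcal N(\mu,v)\propto\varphi\,t_1t_2$, with log-quadratic sites $t_i$, such that both tilted densities $q\,\Phi(aw)/t_i$ have mean $\mu$ and variance $v$ after normalisation. These densities belong to one exponential family and have the same moments, so they coincide. Call their common value $\tilde q$. The exact posterior is proportional to $\tilde q^2/q$, a special case of the identity used by Opper et al. (2013).

Let $\tau$ be the common site precision, so that $1/v=1+2\tau$. The curvature of $-\log\tilde q$ lies in $[1+\tau,1+\tau+a^2]$. By the Brascamp–Lieb and Cramér–Rao inequalities, so does $1/v$. Hence $0\le\tau\le a^2$.

The scores of $q$ and $\tilde q$ have mean zero, which gives $\mu=2a\,\mathbb E_{\tilde q}\chi'(aw)$. Since $0<\chi'(y)\le1+|y|$, we obtain $0<\mu=O(a)$.

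Put $z=(w-\mu)/\sqrt v$. Let $R(z)$ be $\chi(aw)$ minus its $L^2(\varphi)$-projection onto quadratics. Then $|R''|\le a^2$. Lemma 1 shows that $\chi^{(5)}$ is bounded, so in terms of Hermite polynomials,

$$R(z)=\frac{c_3a^3}6\mathrm{He}_3(z)+\frac{c_4a^4}{24}\mathrm{He}_4(z)+O\big(a^5(1+|z|^5)\big).$$

Since $R$ is orthogonal to quadratics, $\varphi e^R$ has the moments of $\varphi$ of orders $0,1,2$ up to $O(a^6)$. In the variable $z$, the density $\tilde q$ is $\varphi e^{R+P}$, where $P$ is the unique quadratic that makes these moments exact. By the inverse function theorem, $P$ has coefficients $O(a^6)$.

Thus $\tilde q/q=1+\zeta$, where $\zeta$ is orthogonal to quadratics and $\zeta=R+O(a^6)$ in $L^4(\varphi)$. Using $\mathbb E[z\,\mathrm{He}_3^2]=0$ and $\mathbb E[z\,\mathrm{He}_3\mathrm{He}_4]=24$, the exact posterior mean of $z$ is

$$\frac{\mathbb E_\varphi[z\zeta^2]}{1+\mathbb E_\varphi\zeta^2}=\frac{c_3c_4}3a^7+O(a^8).$$

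All these estimates are uniform over fixed points. We can therefore fix a small $a$ and $\gamma>0$ such that the exact mean $m$ of $w$ satisfies $m<1/2$, and every EP fixed point satisfies $0<\mu\le m-2\gamma$.

**Amplification.** Let $d$ be even and $f(x)=\langle x,w\rangle$ with $w\sim\mathcal N(0,I_d)$. For each $j\le d/2$, place two class 1 observations at $ae_j$. For each $j>d/2$, place one class 2 observation at $be_j$, where $b\in(0,1)$ solves

$$\sqrt{2/\pi}\;b/\sqrt{1+b^2}=m-\gamma.$$

The posterior and every EP fixed point factorise over coordinates. In a coordinate with one observation, both have mean $-(m-\gamma)$.

At $x^*=(1,\dots,1)/(2\sqrt d)$, the exact latent mean is $\gamma\sqrt d/4$, while the EP mean is at most $-\gamma\sqrt d/4$. Both mean vectors have length at most $\sqrt d$. On the ball $T$ of radius $\gamma/8$ about $x^*$, the exact mean is therefore at least $\gamma\sqrt d/8$, and the EP mean is at most $-\gamma\sqrt d/8$. Both latent variances are at most $1$. Chebyshev's inequality completes the proof as $d\to\infty$. ∎
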